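# Argon: Running Any Hessian-Free Method on Low-Precision Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an arbitrary randomized algorithm that uses exact gradients and Hessian-vector products can be run on gradients accurate to only logarithmically many bits. The algorithm is a black box and need not be numerically stable, and the gradient errors may be adversarial. Its entire execution is close in total variation to an exact execution on a slightly perturbed objective, which is drawn before the algorithm starts.

For objectives with Lipschitz Hessians, two gradient calls per query suffice, and the perturbation is negligible together with its first two derivatives. If the third derivatives are also Lipschitz, a logarithmic overhead preserves the Hessian Lipschitz constant as well, and the oracle precision depends only logarithmically on the word length of the algorithm. As applications, Hessian-free methods for local minima become stable first-order methods without any new analysis, and lower bounds for inexact oracles extend to exact ones.

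## 1 Introduction

Many fast methods for finding approximate local minima of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

are *Hessian-free*: besides gradients, they query products $\nabla^2f_i(x)v$ [1, 2, 7, 8, 17]. Such a product is approximated by $(\nabla f_i(x+qv)-\nabla f_i(x))/q$. An algorithm may amplify the approximation error at every iteration, however. It then needs an exponentially small $q$, and exponentially accurate gradients. Two kinds of remedy are known.

**Stability of particular algorithms.** `Neon` [21] and `Neon2` [3] perform negative-curvature search with gradients. Allen-Zhu and Li [3] ask whether gradient differences can be used in an arbitrary Hessian-free method. They treat three search routines, by separate arguments, with inverse-polynomial $q$. The analyses of finite-precision Lanczos [12, 15] and of inexact accelerated methods [10] are likewise tied to specific recurrences.

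**Black-box repair of the oracle.** Kerger, Molinaro, Jiang and Basu [14] modify inexact values and gradients of a convex function so that they become exact for a nearby convex function. Their reduction does not inspect the algorithm. Over $T$ queries it multiplies the smoothness constant by $O(\sqrt{dT})$, and it supplies no Hessian-vector products.

There is also a more basic obstacle. A repaired function depends on the queries, whereas a randomized guarantee holds only for functions fixed in advance. For example, an algorithm could visit $m$ points in random order and give up if the low-order digits of the answers spell out that order. On any fixed function this has probability at most $1/m!$, but a history-dependent oracle can make it certain. Randomized algorithms cannot be left out, because deterministic saddle escape needs $\Omega(d)$ queries (see [11, Section 9.2]). We therefore ask:

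> *does a single reduction make every randomized Hessian-free method first-order and stable?*

### 1.1 From Exact Products to Inexact Gradients

Our reduction, `Argon`, sits between an algorithm $\mathcal A$ and an oracle with error $\eta$. Except with small probability, $\mathcal A$ sees the exact answers for $f_i+G_i$, where the $G_i$ are tiny random functions independent of its coins. Below, $\gamma$ is the permitted size of $G_i$.

**Theorem 1** (informal). *Suppose each $f_i$ has a Lipschitz Hessian. Any algorithm making $T$ exact queries can be run with $2T$ gradient calls of accuracy $1/\mathrm{poly}(T,d,1/\gamma)$. The perturbations and their first two derivatives are bounded by $\gamma$.*

The algorithm may use exact real arithmetic. In the online setting the perturbations have mean zero, so the population objective does not change at all.

An offline guarantee may depend on the Hessian Lipschitz constant of the perturbed function, so we must control third derivatives too. This is harder, because $\mathcal A$ can test them by querying exponentially close points.

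**Theorem 2** (informal). *Suppose $\mathcal A$ writes its query points with $B$ bits per coordinate. The third derivatives of the perturbations can also be bounded by $\gamma$, using either*

*(a) $O(T\log T)$ gradient calls of accuracy $1/\mathrm{poly}(T,d,B,1/\gamma)$, if each $f_i$ has Lipschitz third derivatives; or*

*(b) $2T$ gradient calls of accuracy $1/\mathrm{poly}(T,d,2^B,1/\gamma)$, without that assumption.*

Part (a) reduces the required precision exponentially, from $B$ bits to $O(\log(TdB/\gamma))$ bits. Neither part restricts the vectors $v$, which may be almost linearly dependent. Smoothness constants enter only the accuracy, never the number of calls.

| reduction | algorithms covered | randomized guarantees | removes products | calls per query | smoothness seen by $\mathcal A$ |
|---|---|---|---|---|---|
| `Neon2` [3] | three search routines | yes | yes | $O(1)$ | unchanged |
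| Kerger et al. [14] | any, for convex $f$ | not addressed | no | 1 | $O(\sqrt{dT})L$ |
| Theorem 1 | any | yes | yes | 2 | $L+\gamma$ |
| Theorem 2(a) | any with finite word length | yes | yes | $O(\log T)$, amortized | $L+\gamma,\ L_2+\gamma$ |

Table 1: Reductions to a gradient oracle. The result of [14] needs no regularity of the Hessian and tolerates larger errors than ours.

### 1.2 Techniques

We take $G_i$ to be a Gaussian combination of functions living at many length scales. Given the past, the next exact answer for $f_i+G_i$ is then Gaussian, and only its mean depends on $f_i$. `Argon` samples from this law with an estimated mean. This works whenever the estimation errors at all points so far can be explained by one small change in the Gaussian coefficients.

The estimate may be rebuilt at every step, since it is never shown to $\mathcal A$. Moreover, the answers are nearly independent of the estimator's coins, so the estimator can treat adaptive queries as a fixed sequence. We exploit this by organizing the queries in a hidden random forest of logarithmic depth. Along each edge we estimate a *difference* of Taylor polynomials. Even when the edge is exponentially short, this difference can be measured to the required accuracy with a polynomially small step.

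Several ingredients are borrowed. Perturbing an input to reduce the precision needed is an idea from smoothed analysis [6, 19]. Using noise to hide internal randomness from an adaptive adversary appears in [13]. We also use randomly shifted grids [5], random priorities [9, 18], and Whitney's comparison of Taylor polynomials across scales [20].

**Limitation.** Our results concern oracle calls and oracle precision. They preserve convergence rates and do not improve them. `Argon` itself computes with real numbers. For Theorem 2 it performs polynomially many operations, which can be far more than $\mathcal A$ does. For Theorem 1 it also sums convergent series. We have not optimized the polynomials.

### 1.3 Roadmap

Section 2 sets up the model and Section 3 gives the reduction. Sections 4 and 5 supply the estimators for Theorems 1 and 2. Section 6 contains applications and two impossibility results. The longer proofs are in the appendix.

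## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear maps. Let $\|u\|_{C^k}=\max_{j\le k}\sup_x\|\nabla^ju(x)\|$. A function is $L$-smooth, $L_2$-second-order smooth or $L_3$-third-order smooth if its first, second or third derivative, respectively, is Lipschitz with that constant.

For a polynomial $E$ of degree at most two, a point $z$ and a length $s$, define

$$|E|_{z,s}=\max\{|E(z)|,\ s\|\nabla E(z)\|,\ s^2\|\nabla^2E\|\}.$$

### 2.1 Problem and Assumptions

Each $f_i$ is $L_2$-second-order smooth. We take $L_2,L_3,R\ge1$ and $\gamma,p,\rho\in(0,1)$. The exact answer of a function $u$ to a query $(x,v)$ is

$$\mathcal O_u(x,v)=\big(u(x),\ \nabla u(x),\ \nabla^2u(x)v\big).$$

An *exact algorithm* makes $T$ queries $(i_t,x_t,v_t)$ with $\|x_t\|\le R$. Each query is a measurable function of a random seed and the earlier answers. The *transcript* consists of the seed, the queries and the answers. The algorithm has *resolution* $\rho$ if any two of its query points are equal or at least $\rho$ apart. Both restrictions can be enforced by halting at a violation.

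An *$\eta$-oracle* returns $f_i(y)$ and $\nabla f_i(y)$, each with error at most $\eta$. The errors may depend on the whole past, including all coins tossed so far. If $\mathcal A$ does not use function values, delete the first coordinate of $\mathcal O_u$ throughout. No values are then needed from the oracle.

**Definition 2.1.** *A procedure that answers queries using an $\eta$-oracle is a $(k,\gamma,p)$-simulation if there is a distribution $\mathcal G$ on functions, depending only on the numerical parameters, with the following properties.*

1. *$\mathcal G$ is invariant under $G\mapsto-G$, and every $G$ drawn from it has $\|G\|_{C^k}\le\gamma$.*
2. *For every admissible algorithm, objective and oracle, the transcript is within total variation distance $p$ of the exact transcript on $(f_i+G_i)_i$. Here the $G_i\sim\mathcal G$ are independent of each other and of the seed.*

## 3 The Reduction

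Each component is handled separately, so we suppress $i$ and write $f$ for $f_i$. "Earlier queries" always means earlier queries to the same component.

We fix a set $\mathcal S$ of *scales*, an exponent $\nu$ and a parameter $B$.

- For $k=2$, let $\mathcal S=\{1,\frac12,\frac14,\dots\}$, $\nu=5/2$ and $B=\log(2R)$.
- For $k=3$, let $\mathcal S=\{1,\frac12,\dots,s_{\min}\}$, $\nu=3$ and $B=\log(2R/\rho)$. Here $s_{\min}$ is the largest power of two with $\sqrt d\,s_{\min}<\rho$.

Put $\Lambda=4T^2\sqrt d/p$.

### 3.1 The Perturbation

The perturbation is a Gaussian combination of the following functions. They are small, yet they can reproduce a small quadratic on any cluster of queries while vanishing near the other queries.

**Lemma 3.1** (dictionary). *There are smooth functions $\phi_m$, finitely many per scale, and a number $\kappa\in(0,1]$ with $1/\kappa\le\mathrm{poly}(T,d,B,1/\gamma,1/p)$, such that:*

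*(a) $\sum_m\|\phi_m\|_{C^k}\le\gamma p/(4T)$.*

*(b) Let $X$ consist of at most $T$ points of norm at most $R$. Let $C$ be an axis-parallel cube of side $s\in\mathcal S$ such that $X\cap C$ and $X\setminus C$ are at distance at least $s/\Lambda$. Let $z\in C$ and $|E|_{z,s}\le\kappa s^\nu$. Then there is a finitely supported $c$ with $\|c\|\le p/(4T^2)$ such that $\sum_mc_m\phi_m$ equals $E$ near every point of $X\cap C$ and equals $0$ near every point of $X\setminus C$.*

The proof is in Appendix A.1.

### 3.2 The Hidden Forest

Choose a top scale $h\in\mathcal S$. Shift the nested dyadic grids by one uniform vector from $[0,h)^d$. A *cell* is a cube of one of these grids, with side $s\in\mathcal S$ and $s\le h$.

Give the queries distinct priorities. At any time, the *leader* of a nonempty cell is the highest-priority query made in it so far. A query $j$ that leads some cell is a *node*. Let $C_j$ be the largest cell it leads, and let $s_j$ be the side of $C_j$. If $s_j=h$, then $j$ is a *root*. Otherwise its parent $\pi(j)$ is the leader of the next larger cell, and

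$$0<\|x_j-x_{\pi(j)}\|\le2\sqrt d\,s_j. \tag{3.1}$$

The *path* of a query $\tau$ lists the distinct leaders of the cells containing $x_\tau$, from largest to smallest. These are exactly the nodes $j$ with $x_\tau\in C_j$. The last one is located at $x_\tau$, because small enough cells contain only one query location.

Let $J_x$ be the second-order Taylor polynomial of $f$ at $x$. Define $Q_j=J_{x_j}$ for a root and $Q_j=J_{x_j}-J_{x_{\pi(j)}}$ otherwise. The true answers telescope:

$$b_\tau:=\mathcal O_f(x_\tau,v_\tau)=\sum_{j:\,x_\tau\in C_j}\mathcal O_{Q_j}(x_\tau,v_\tau). \tag{3.2}$$

**Definition 3.2.** *An estimator draws the grid and its other coins at the start, and then receives queries one at a time. It is accurate if, after each query $t$, it either gives up or returns*

$$\hat b_\tau=\sum_{j:\,x_\tau\in C_j}\mathcal O_{\hat Q_j}(x_\tau,v_\tau)\qquad\text{for all }\tau\le t,$$

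*where the $\hat Q_j$ are quadratics with $|\hat Q_j-Q_j|_{x_j,s_j}\le\kappa s_j^\nu$. Giving up must depend only on the queries and the estimator's coins. It must have probability at most $p/4$ for every fixed query sequence.*

The quadratics $\hat Q_j$ may change with $t$. The estimator need not know them in full.

### 3.3 Answering a Query

Let $\mathbf A_t$ be the linear map $c\mapsto\sum_mc_m\mathcal O_{\phi_m}(x_t,v_t)$ on $\ell^2$. A subscript $<t$ denotes stacking over earlier queries, and $^+$ denotes the pseudoinverse.

---

**Algorithm 1** `Argon`, on receiving query $t$

1. Obtain $\hat b_{<t}$ and $\hat b_t$ from the estimator. ⋄ *if it has given up, answer $0$*
2. $\Pi_t\leftarrow\mathbf I-\mathbf A_{<t}^+\mathbf A_{<t}$. ⋄ *projection onto $\ker\mathbf A_{<t}$*
3. $\hat\mu_t\leftarrow\hat b_t+\mathbf A_t\mathbf A_{<t}^+(a_{<t}-\hat b_{<t})$. ⋄ *$a_{<t}$ are the earlier answers*
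4. **return** a fresh sample $a_t\sim\mathcal N(\hat\mu_t,\ \mathbf A_t\Pi_t\mathbf A_t^\top)$.

---

**Lemma 3.3** (reduction). *With an accurate estimator, `Argon` is a $(k,\gamma,p)$-simulation.*

*Proof sketch.* With $b$ in place of $\hat b$, Algorithm 1 samples the exact answers of $f+\sum_m\xi_m\phi_m$ for a standard Gaussian sequence $\xi$. That run is independent of the grid, so the grid is unlikely to separate two unusually close queries. Lemma 3.1(b) then writes $\hat b-b$ as the effect of a tiny shift of $\xi$, which is almost invisible in total variation. Appendix A.2 gives the full proof. □

## 4 Argon with Two Calls per Query

> **Theorem 1.** *For $L_2$-second-order smooth components and arbitrary exact algorithms, there is a $(2,\gamma,p)$-simulation that makes at most two oracle calls per query, with*
> $$1/\eta\le\mathrm{poly}(T,d,L_2,\log(2R),1/\gamma,1/p).$$

Here and in Section 5, once $h$ is chosen we set

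$$q=\frac{\kappa h}{2\sqrt d\,L_2},\qquad\eta=\frac{\kappa q^3}{64d^{3/2}}. \tag{4.1}$$

Note that $q\le h\le1$. We write $g(y)$ for the gradient returned by the oracle.

To evaluate $\mathcal O_{Q_j}(x_\tau,v_\tau)$, we need $Q_j(x_j)$, $\nabla Q_j(x_j)$, and the products of $\mathbf M=\nabla^2Q_j$ with $x_\tau-x_j$ and $v_\tau$. For node $j$ we therefore keep a matrix $\mathbf U$ with orthonormal columns whose span contains these two vectors for all $x_\tau\in C_j$. We extend it by Gram–Schmidt and measure $\mathbf Me$ once for each column $e$.

**Claim 4.1** (symmetrization). *Suppose $\mathbf M$ is symmetric and every column of $\mathbf Y-\mathbf{MU}$ has norm at most $\zeta$. Then*

$$\mathbf Y-\tfrac12\mathbf U(\mathbf U^\top\mathbf Y-\mathbf Y^\top\mathbf U)=\hat{\mathbf M}\mathbf U$$

*for some symmetric $\hat{\mathbf M}$ with $\|\hat{\mathbf M}-\mathbf M\|\le\sqrt{2d}\,\zeta$.*

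*Proof.* Let $\mathbf Z=\mathbf Y-\mathbf{MU}$, $\mathbf Z_\perp=(\mathbf I-\mathbf{UU}^\top)\mathbf Z$ and $\mathbf S=\frac12(\mathbf U^\top\mathbf Z+\mathbf Z^\top\mathbf U)$. The left side equals $\mathbf{MU}+\mathbf Z_\perp+\mathbf{US}$. Take

$$\hat{\mathbf M}=\mathbf M+\mathbf Z_\perp\mathbf U^\top+\mathbf U\mathbf Z_\perp^\top+\mathbf{USU}^\top.$$

Then $\|\hat{\mathbf M}-\mathbf M\|_F^2=2\|\mathbf Z_\perp\|_F^2+\|\mathbf S\|_F^2\le2\|\mathbf Z\|_F^2\le2d\zeta^2$. □

We let $\hat Q_j$ have Hessian $\hat{\mathbf M}$, and the measured value and gradient at $x_j$. All of its answers that appear in Definition 3.2 can then be computed.

**Measuring a root.** Call the oracle at $x_j$ for the value and gradient. For each column $e$, use $(g(x_j+qe)-g(x_j))/q$, whose error is at most $L_2q/2+2\eta/q$. By Claim 4.1 and (4.1),

$$|\hat Q_j-Q_j|_{x_j,h}\le\max\Big\{\eta,\ h^2\sqrt{2d}\Big(\frac{L_2q}2+\frac{2\eta}q\Big)\Big\}\le\kappa h^3\le\kappa h^\nu. \tag{4.2}$$

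*Proof of Theorem 1.* Let $h$ be the largest scale with $2d^{3/2}L_2h^{1/2}\le\kappa$. Give earlier queries higher priority, so that roots never change. Measure the roots as above, and set $\hat Q_j=0$ for every other node.

For a non-root node put $r=\|x_j-x_{\pi(j)}\|$. Taylor's theorem and (3.1) give

$$|Q_j|_{x_j,s_j}\le L_2\max\{r^3/6,\ s_jr^2/2,\ s_j^2r\}\le2d^{3/2}L_2s_j^3\le\kappa s_j^{5/2}.$$

Together with (4.2), this shows that the estimator is accurate, so Lemma 3.3 applies.

A query that creates a root costs one call at $x_t$ and at most one for $v_t$. Any other query adds at most two columns at its root. The bound on $1/\eta$ follows from (4.1) and Lemma 3.1. □

## 5 Argon with Second-Order Smoothness Preserved

> **Theorem 2.** *Consider $L_2$-second-order smooth components and exact algorithms of resolution $\rho$. Let $B=\log(2R/\rho)$.*
>
> *(a) If the components are also $L_3$-third-order smooth, there is a $(3,\gamma,p)$-simulation that makes $O(T\log(2T)\log(2/p))$ oracle calls, with*
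> $$1/\eta\le\mathrm{poly}(T,d,L_2,L_3,B,1/\gamma,1/p).$$
>
> *(b) Without that assumption, there is a $(3,\gamma,p)$-simulation that makes at most $2T$ calls, with*
> $$1/\eta\le\mathrm{poly}(T,d,L_2,B,1/\rho,1/\gamma,1/p).$$

For part (a) we can no longer discard the non-root polynomials. They have size $s_j^3$, and we need them to within $\kappa s_j^3$, which may be exponentially smaller than $\eta$. To that accuracy, however, they are determined by the third derivative, which we can measure at the much larger scale $q$.

**Measuring an edge.** Let $y=x_{\pi(j)}$, $r=\|x_j-y\|$ and $u=(x_j-y)/r$. Make $u$ the first column of $\mathbf U$. For each column $e$ compute

$$D(e)=\frac r{q^2}\big(g(y+qu+qe)-g(y+qu)-g(y+qe)+g(y)\big).$$

Estimate $\mathbf Me$ by $D(e)$, $\nabla Q_j(x_j)$ by $rD(u)/2$, and $Q_j(x_j)$ by $r^2\langle u,D(u)\rangle/6$.

**Lemma 5.1** (accuracy). *If $h\le\kappa/(32d^2L_3)$, then $|\hat Q_j-Q_j|_{x_j,s_j}\le\kappa s_j^3$ for every non-root node $j$.*

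With the priorities of Section 4, a path could contain $T$ nodes and the total cost could be quadratic. We use independent uniform priorities instead. The forest now changes over time. We store the measurements for every root and every parent–child pair, and reuse them whenever that root or pair is present.

**Lemma 5.2** (cost). *For any fixed query sequence and grid, random priorities give at most $24T(1+\ln T)$ oracle calls in expectation.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 2.* For (a), let $h_0$ be the largest power of two at most $\kappa/(32d^2L_3)$, and let $h=\max\{h_0,s_{\min}\}$. If $h=s_{\min}$, every node is a root. Otherwise Lemma 5.1 applies. With (4.2), this gives the error bound of Definition 3.2 for every choice of priorities.

Draw $\lceil\log_2(4/p)\rceil$ independent tables of priorities. Use one table until it would exceed $48T(1+\ln T)$ calls over all components. Then switch to the next table and reprocess the queries so far. Give up when no table remains.

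The cost of a table does not depend on the oracle's errors. By Lemma 5.2 and Markov's inequality, a fixed sequence exhausts each table with probability at most $1/2$. It therefore exhausts all of them with probability at most $p/4$. The estimator is accurate and Lemma 3.3 applies. Since $h\ge h_0$, equation (4.1) gives the bound on $1/\eta$.

For (b), take $h=s_{\min}$ and give earlier queries higher priority. Every node is a root, so (4.2) and the count in Section 4 finish the proof. □

## 6 Applications of Argon

A point $x$ is an $(\varepsilon,\delta)$-approximate local minimum if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\delta\mathbf I$. In this section $f$ again denotes the average of the components.

### 6.1 Applying Argon to Local-Minimum Finders

In the online setting, the algorithm draws independent sample functions and may query each one repeatedly. Suppose the samples are $L$-smooth and $L_2$-second-order smooth, with gradient variance at most $\mathcal V$.

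**Corollary 6.1** (online). *Suppose $\mathcal A$ finds an $(\varepsilon,\delta)$-approximate local minimum of $f$ in $T$ queries with probability $1-p_0$, whenever its samples are $C^2$, are $(L+\gamma)$-smooth, have mean $f$, and have gradient variance at most $\mathcal V+\gamma^2$. Then $2T$ oracle calls, at the accuracy of Theorem 1, find such a point with probability $1-p_0-p$.*

*Proof.* Index the samples by their order of arrival and apply Theorem 1 conditionally on them. The functions $f_i+G_i$ are independent and identically distributed. Since $G_i$ is symmetric and independent of $f_i$, they have mean $f$ and satisfy the stated bounds. □

Because the population objective is unchanged, the guarantee of $\mathcal A$ may rely on any property of $f$, such as its Hessian Lipschitz constant, as in [4].

**Corollary 6.2** (offline). *Suppose $\mathcal A$ has resolution $\rho$ and finds an $(\varepsilon,\delta)$-approximate local minimum with probability $1-p_0$, for all finite sums with component constants $L+\gamma$ and $L_2+\gamma$ and initial gap at most $\Delta+2\gamma$. Under the hypotheses and at the cost of either part of Theorem 2, one finds an $(\varepsilon+\gamma,\delta+\gamma)$-approximate local minimum of a sum with constants $L,L_2,\Delta$, with probability $1-p_0-p$.*

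*Proof.* Every realization of $(f_i+G_i)_i$ is admissible for $\mathcal A$ and independent of its seed. The gradient and Hessian of its average are within $\gamma$ of those of $f$. □

This applies, for instance, to any correct finite-word-length implementation of `FastCubic` [1], of Newton-CG [17], or of cubic regularization with Krylov solvers [7]. It does not matter how unstable the implementation is.

### 6.2 Applying Argon to Convex and Minimax Problems

Suppose $f$ is convex, $L$-smooth and second-order smooth. Use Theorem 1 and add the known function $\frac\gamma2\|x\|^2$ to the answers. The algorithm then sees a convex $(L+2\gamma)$-smooth function, within $\gamma(1+R^2/2)$ of $f$ on the query ball. For such objectives this removes the $\sqrt{dT}$ loss of [14] and covers randomized algorithms.

Precision also turns into oracle complexity when gradients come from an inner solver. Let $f(x)=\max_y\Psi(x,y)$, where $\Psi$ is $\ell$-smooth and $\mu$-strongly concave in $y$. A point $y$ within $\zeta$ of the maximizer gives $f(x)$ to error $\ell\zeta^2/2$ and $\nabla f(x)$ to error $\ell\zeta$. Accelerated gradient ascent finds such a point from initial distance $D_y$ in $O(\sqrt{\ell/\mu}\,\log(2+\ell D_y/(\mu\zeta)))$ steps [16].

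Thus, when the hypotheses of Theorem 1 or 2(a) hold for $f$, any $T$-query Hessian-free method can be simulated with $\widetilde O(T\sqrt{\ell/\mu})$ first-order queries to $\Psi$. No analysis of how the inner errors propagate is needed.

### 6.3 Lower Bounds for Exact Oracles

Read in reverse, our theorems turn lower bounds for $\eta$-oracles into lower bounds for exact oracles, for tasks that tolerate a small perturbation. In particular one may count bits, even though an exact answer contains infinitely many.

**Corollary 6.3.** *Let $\mathcal F$ be a finite family of $L_2$-second-order smooth functions whose values and gradients are bounded by $M\ge2$ on the ball of radius $R+1$. Suppose a $T$-query exact algorithm identifies $f\in\mathcal F$ with probability $2/3$ from any $F$ with $\|F-f\|_{C^2}\le\gamma$. Then*

$$\log|\mathcal F|\le O\big(Td\log(TdL_2M\log(4R)/\gamma)\big).$$

*Proof.* Apply Theorem 1 with $p=1/6$ and an oracle that rounds to a fixed grid. The simulation reads $N=O(Td\log(Md/\eta))$ bits and succeeds with probability at least $1/2$. For fixed coins it has at most $2^N$ possible outputs. Averaging over a uniform $f\in\mathcal F$ gives $2^N\ge|\mathcal F|/2$. □

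### 6.4 What Cannot Be Improved

**Proposition 6.4.** *Let $\gamma,p\le1/10$, and let $L_2$ be a sufficiently large absolute constant.*

*(a) For some $T=O(\log(2d))$, every $(2,\gamma,p)$-simulation with at most $N\ge2$ calls needs $\eta=O(\sqrt{\log N/d})$.*

*(b) Without a bound on $L_3$, every $(3,\gamma,p)$-simulation for $T\ge2$ needs $\eta<\rho^2/\pi^2$, regardless of its number of calls.*

The proof is in Appendix C. So the accuracy must be polynomial in the dimension, and the polynomial dependence on $\rho$ in Theorem 2(b) is necessary.

We do not know whether the logarithmic overhead or the dependence on $B$ can be removed from Theorem 2(a). We also do not know whether $L_3$ can be dropped if $L_2$ is allowed to grow by a constant factor.

# APPENDIX

## A Proofs for Section 3: The Reduction

### A.1 Proof of Lemma 3.1

Put $K=40T^2$ and $W=Kd\Lambda$. We first find directions that separate any cluster from the remaining points.

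**Claim A.1.** *For each $s\in\mathcal S$ there is a nonempty set $\Theta_s$ of at most $1+T^2d\log_2(1+4RW/s)$ vectors of norm at most $W$, with the following property. For any $T^2$ or fewer vectors $z$ with $s/\Lambda\le\|z\|\le2R$, some $\theta\in\Theta_s$ satisfies*

$$\mathrm{dist}\big(\langle\theta,z\rangle/s,\ K\mathbb Z\big)>4\quad\text{for all of them.}$$

*Proof.* Draw $\theta$ uniformly from $[0,W/\sqrt d]^d$. Each such $z$ has a coordinate of magnitude at least $s/(\Lambda\sqrt d)$. Given the other coordinates of $\theta$, the number $\langle\theta,z\rangle/s$ is uniform on an interval of length at least $K$. It is therefore within $5$ of $K\mathbb Z$ with probability at most $20/K$. For any fixed $T^2$ vectors, all distances exceed $5$ with probability at least $1/2$.

Take an $(s/W)$-net inside the annulus, of size at most $(1+4RW/s)^d$. Draw $1+\lfloor T^2d\log_2(1+4RW/s)\rfloor$ independent directions. By a union bound, with positive probability every $T^2$-tuple of net points has a direction for which all distances exceed $5$. Moving to the nearest net point changes $\langle\theta,z\rangle/s$ by at most $1$. □

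**The functions.** Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi(t-l)=1$. Define

$$\beta_l(t)=\sum_{m\in\mathbb Z}\chi(t-l-mK),\qquad l=0,\dots,K-1.$$

These functions sum to $1$. Also fix a smooth $1$-periodic function $w$ with $w(t)=t$ for $|t|\le1/3$. Let $\mathcal W_s$ consist of the constant $1$ and the $2d$ functions

$$x\mapsto w\big(x^{(a)}/(16s)-\alpha\big),\qquad a\in[d],\ \alpha\in\{0,\tfrac12\},$$

where $x^{(a)}$ is the $a$-th coordinate. For a number $\sigma\in(0,1]$ chosen below, the dictionary consists of all functions

$$\sigma s^\nu\,\beta_l(\langle\theta,x\rangle/s)\,u(x)\,u'(x),\qquad s\in\mathcal S,\ \theta\in\Theta_s,\ 0\le l<K,\ u,u'\in\mathcal W_s.$$

**Part (a).** There are $|\Theta_s|K(2d+1)^2$ functions at scale $s$. By the product rule, each has $C^k$ norm $O(\sigma s^{\nu-k}W^k)$. Hence

$$\sum_m\|\phi_m\|_{C^k}\le\sigma\cdot\mathrm{poly}(T,d,1/p)\sum_{s\in\mathcal S}s^{\nu-k}\log(2R/s).$$

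For $k=2$ we have $\nu-k=1/2$, and the last sum is $O(\log(2R))$. For $k=3$ it is $O(\log^2(2R/s_{\min}))$, where $s_{\min}\ge\rho/(2\sqrt d)$. So (a) holds for some $\sigma$ with $1/\sigma\le\mathrm{poly}(T,d,B,1/\gamma,1/p)$.

**Part (b).** Apply Claim A.1 to the differences $x-y$ with $x\in X\cap C$ and $y\in X\setminus C$, obtaining $\theta$. Let $I$ be the set of indices $l$ such that $\mathrm{dist}(\langle\theta,x\rangle/s-l,K\mathbb Z)\le2$ for some $x\in X\cap C$. Put

$$\psi(x)=\sum_{l\in I}\beta_l(\langle\theta,x\rangle/s).$$

Near a point of $X\cap C$, all terms with $l\notin I$ vanish, so $\psi=1$. For $y\in X\setminus C$ and $l\in I$, the triangle inequality gives $\mathrm{dist}(\langle\theta,y\rangle/s-l,K\mathbb Z)>2$. So $\psi=0$ near $y$.

For each coordinate $a$, choose $\alpha$ so that $z^{(a)}/(16s)-\alpha$ is within $1/4$ of an integer. Let $w_a\in\mathcal W_s$ be the corresponding function. Since $1/4+1/16<1/3$, on a neighborhood of $C$ we have

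$$\frac{x^{(a)}-z^{(a)}}s=16\big(w_a(x)-w_a(z)\big),\qquad|w_a(z)|\le\tfrac14.$$

Substitute this into the expansion of $E$ at $z$. We obtain a combination $\tilde E$ of products $uu'$ that equals $E$ near $C$. Its coefficients have absolute sum at most $(1+20d+200d^2)|E|_{z,s}$.

The function $\psi\tilde E$ has the required local behavior. It is a combination of dictionary functions with $\|c\|\le221Kd^2\kappa/\sigma$. Taking $\kappa=p\sigma/(884T^2Kd^2)$ proves (b). □

### A.2 Proof of Lemma 3.3

**The distribution $\mathcal G$.** Let the $\xi_m$ be independent standard Gaussians. By Lemma 3.1(a), the series $\bar G=\sum_m\xi_m\phi_m$ converges in $C^k$ almost surely, and $\mathbb E\|\bar G\|_{C^k}\le\gamma p/(4T)$. Set $G=\bar G$ if $\|\bar G\|_{C^k}\le\gamma$, and $G=0$ otherwise. The law of $G$ is symmetric, and $\Pr[G\ne\bar G]\le p/(4T)$.

Call the exact run on $(f_i+\bar G_i)_i$ the *ideal run*. It touches at most $T$ components, and each perturbation can be drawn when its component is first touched. So its transcript is within $p/4$ of the exact transcript on $(f_i+G_i)_i$. It remains to couple the ideal run with `Argon` so that they differ with probability at most $3p/4$.

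**The ideal conditional law.** In the ideal run $a_t=b_t+\mathbf A_t\xi$, where $b_t$ and $\mathbf A_t$ are determined by the past. Split each row of $\mathbf A_t$ into its part in the span of the earlier rows and its orthogonal part. The contribution of the first part is known from the earlier answers.

The orthogonal part contributes a fresh Gaussian. Indeed, by induction, choosing a query reveals nothing about $\xi$ beyond the earlier answers. Each answer reveals only the projection of $\xi$ onto the new rows, and leaves the orthogonal coordinates standard Gaussian. Thus, given the past,

$$a_t\sim\mathcal N(\mu_t,\mathbf A_t\Pi_t\mathbf A_t^\top),\qquad\mu_t=b_t+\mathbf A_t\mathbf A_{<t}^+(a_{<t}-b_{<t}). \tag{A.1}$$

**Good grids.** Call the grid *good* for a query sequence if, for every $s\in\mathcal S$ with $s\le h$, query points in different cells of side $s$ are at least $s/\Lambda$ apart.

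Fix two points at distance $r>0$. They can violate this condition only at scales $s>\Lambda r$. The grids are nested, so a violation implies that the points are separated at the smallest such scale. This has probability at most $\sqrt d\,r/s<\sqrt d/\Lambda$. For a fixed sequence, the grid is therefore good with probability at least $1-T^2\sqrt d/\Lambda=1-p/4$.

**One step.** Suppose the grid is good for the first $t$ queries and the estimator has not given up. Apply Lemma 3.1(b) to each node, with $C=C_j$, $z=x_j$ and $E=\hat Q_j-Q_j$. Add the resulting coefficient vectors, of which there are at most $T$. By (3.2), we obtain one vector $c$ with

$$\|c\|\le\frac p{4T},\qquad\hat b_\tau-b_\tau=\mathbf A_\tau c\quad\text{for all }\tau\le t.$$

For identical histories, it follows that

$$\hat\mu_t-\mu_t=\mathbf A_tc-\mathbf A_t\mathbf A_{<t}^+\mathbf A_{<t}c=\mathbf A_t\Pi_tc.$$

The two laws of $a_t$ are thus the images under $\mathbf A_t\Pi_t$ of two Gaussians on its finite-dimensional row space. These Gaussians have identity covariance, and their means are at most $\|c\|$ apart. Their total variation distance is at most $\|c\|\le p/(4T)$. This holds however singular the covariance in (A.1) may be.

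**The coupling.** Run both processes with the same seed. While their transcripts agree, first let the oracle answer the estimator's calls, and then draw the two next answers from a maximal coupling. After a disagreement, continue the runs independently.

Conditionally on the entire joint past, including the estimator's coins and the oracle's errors, the next ideal answer has law (A.1). That law depends only on the ideal transcript. Hence the ideal transcript has the correct distribution and is *independent of the estimator's coins*.

We may therefore apply the bounds for fixed sequences to the ideal queries. With probability at least $1-p/2$, the grid is good for them and the estimator would not give up on them. Both properties pass to prefixes. At any step whose prefix has these properties, a first disagreement has conditional probability at most $p/(4T)$. The runs therefore differ with probability at most $p/2+p/4$. □

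## B Proofs for Section 5: Preserving Second-Order Smoothness

### B.1 Proof of Lemma 5.1

Let $\mathbf T=\nabla^3f(y)$. Since $Q_j=J_{y+ru}-J_y$, Taylor's theorem gives

$$\Big|Q_j(x_j)-\frac{r^3}6\mathbf T[u,u,u]\Big|\le\frac{L_3r^4}{24},\quad\Big\|\nabla Q_j(x_j)-\frac{r^2}2\mathbf T[u,u]\Big\|\le\frac{L_3r^3}6,\quad\|\mathbf M-r\mathbf T[u]\|\le\frac{L_3r^2}2.$$

With exact gradients, the second difference in $D(e)$ equals

$$\int_0^q\!\!\int_0^q\nabla^3f(y+\alpha u+\alpha'e)[u,e]\,d\alpha\,d\alpha'.$$

Therefore $\|D(e)-r\mathbf T[u,e]\|\le r(L_3q+4\eta/q^2)$.

Put $\zeta=L_3(q+r)+4\eta/q^2$. The errors in the value, the gradient and each Hessian column are at most $\zeta r^3$, $\zeta r^2$ and $\zeta r$, respectively. Claim 4.1 and (3.1) give

$$|\hat Q_j-Q_j|_{x_j,s_j}\le\zeta\max\{r^3,\ s_jr^2,\ \sqrt{2d}\,s_j^2r\}\le8d^{3/2}\zeta s_j^3.$$

Since $s_j\le h/2$, we have $q+r\le2\sqrt d\,h$. The assumption on $h$ gives $L_3(q+r)\le\kappa/(16d^{3/2})$, and (4.1) gives $4\eta/q^2\le\kappa/(16d^{3/2})$. Hence $8d^{3/2}\zeta\le\kappa$. □

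### B.2 Proof of Lemma 5.2

Call a root or a parent–child pair a *link*. We pay only when a link appears on the path of a given query for the first time. Each such event costs at most eight calls: two base calls, and two for each of at most three new columns.

Consider the arrival of query $t$. For each $\tau\le t$ in the same top cell, let $N_\tau$ be the number of queries so far in the smallest cell containing both $x_\tau$ and $x_t$. Repeated locations are counted with multiplicity. These cells are nested, so the $m$-th smallest $N_\tau$ is at least $m$. Thus

$$\sum_\tau\frac1{N_\tau}\le1+\ln T.$$

Query $\tau$ lies on the path of $t$ exactly when it leads that smallest common cell. This has probability $1/N_\tau$. So the new path has at most $1+\ln T$ links in expectation.

The path of an earlier query $\tau$ changes only if $t$ leads their smallest common cell, which also has probability $1/N_\tau$. In that case, the cells containing $x_\tau$ that $t$ now leads are consecutive in the nested sequence. The path changes by replacing one consecutive stretch, possibly empty, with $t$. This creates at most two new links.

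Each arrival therefore causes at most $3(1+\ln T)$ paid events in expectation. Multiplying by $8T$ proves the lemma. □

## C Proofs for Section 6: Applications of Argon

*Proof of Proposition 6.4(a).* Fix a smooth function $\psi$ that equals $1$ near the origin and vanishes outside the unit ball. For a unit vector $u$, let $f_u(x)=-\langle u,x\rangle^2\psi(x)$. Its smoothness constants are bounded independently of $d$ when $\psi$ is radial with a fixed profile. Its value and gradient are $O(|\langle u,x\rangle|)$ inside the ball and zero outside it.

At the origin, $\|\nabla^2(f_u+G)\|\ge1.9$, whereas $\|\nabla^2G\|\le0.1$. The power method with a random start distinguishes these two cases with probability $0.99$ using $O(\log(2d))$ exact products.

Now let $u$ be uniform, and let the oracle answer zero whenever that is permitted. Apply concentration on the sphere to the $N$ calls made on the all-zero history. The simulation behaves identically on $f_u$ and on $0$, except with probability $2Ne^{-\Omega(d\eta^2)}$. This probability must be bounded below by a constant, so $\eta=O(\sqrt{\log N/d})$. □

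*Proof of Proposition 6.4(b).* It suffices to use one coordinate. Let $s=\rho/\pi$ and $f(x)=s^3\sin(x/s)$, which is $1$-second-order smooth. If $\eta\ge s^2$, the oracle may always answer zero, both for $f$ and for the zero function. The two simulated transcripts then have the same law.

An exact algorithm can query the second derivative at $\pm\rho/2$. For $f$ the two answers differ by $2s$, and for the zero function they are equal. A perturbation with $\|G\|_{C^3}\le\gamma$ changes this difference by at most $\gamma\pi s<s$. The two exact transcripts thus have disjoint supports, which forces $p\ge1/2$, a contradiction. □
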